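# Containing Stealthy Attacks with Random Sensors: Tight Exponents for Undirected, Acyclic and Directed Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a first-order leader-follower consensus network can be damaged by an attack that triggers no alarm. A detector announces its sensor locations. An attacker then chooses $f$ of the $n$ followers and arbitrary signals of bounded energy. A follower is harmed if the $L_2$ norm of its deviation exceeds four times the alarm threshold. We place sensors at random with density $\rho$, without knowing the graph or its weights. With high probability, the number of harmed followers is then at most $f/\rho$ on undirected graphs, $f/\rho^{3/2}$ on acyclic graphs and $f/\rho^{2}$ on arbitrary directed graphs, up to factors polylogarithmic in $n$ and in the attacker's dynamic range. In the worst case, no placement of at most $n/2$ sensors improves any of these exponents, even on unweighted graphs, once the energy budget and the time horizon exceed fixed polynomials in $n$. In that regime, and for polynomial dynamic range, protecting 95% of the followers takes $f$, $f^{2/3}n^{1/3}$ and $\sqrt{fn}$ sensors in the worst case, respectively, up to polylogarithmic factors. The same exponents govern state estimation under attack.

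## I. Introduction

### A. Motivation

The operator of a large networked control system can monitor only a few of its agents. Pirani, Nekouei, Sandberg and Johansson [1] modeled the choice of these agents as a game between a detector and an attacker. They analyzed it on trees, found that two-way links give at least as much security as one-way links, and left general topologies and weights open.

Their payoff is the $L_2$ gain from the attacked nodes to the sensors, which measures the most visible attack signal. An attacker who also chooses the signal will prefer one that is hard to see. We keep the dynamics and the Stackelberg order of play of [1], give the attacker this freedom, and measure the damage that goes unnoticed. We then answer two questions. How much protection does a sensor budget buy on an arbitrary network? How much of it can be lost by making the links one-way?

### B. Related Work

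Exact detectability of attacks is governed by connectivity and invariant zeros [2], [3]. Nguyen, Teixeira and Medvedev [4] studied the impact of stealthy attacks on one node of an undirected network. With suitably designed self-loop gains, the impact is bounded at every target exactly when the sensors form a dominating set. On graphs of bounded degree this takes $\Omega(n)$ sensors. Nguyen, Anand and Teixeira introduced the energy-limited attack model used here. They optimize the sensors of a given network by mixed-integer semidefinite programming [5] or by a centrality heuristic [6]. These methods do not say how the damage scales with the budget.

The closest predecessor of our upper bounds is Kleinberg's theorem on detection sets [7], refined in [8]. It shows by an $\varepsilon$-net argument that a few random nodes detect every small cut that separates two large parts of a graph. We use the same principle, although our attacks cut nothing and have infinitely many degrees of freedom. The idea of protecting all but a few nodes goes back to [9].

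Several tools are also borrowed. Low-rank approximation of symmetric and sectorial systems is classical [10], [11]. Short cycles confine spectra and numerical ranges to sectors [12], [13], and the rescaling of a directed Laplacian to a balanced one is used in [14]. Baumann and Linnhoff-Popien [15] recently showed that a Markov chain with $d$ states has only about $\sqrt d$ distinguishable oscillations in a fixed band. This eigenvalue count is a spectral counterpart of our $\sqrt{fn}$, but we do not use it. The wiring of our lower bound is that of the fast Fourier transform [16].

### C. Contributions

We determine the worst-case value of the game, up to polylogarithmic factors, on three classes of graphs.

| Class | Exponent $\alpha$ | Followers harmed despite $k$ sensors | Sensors needed to protect 95% |
|---|---|---|---|
| Undirected | $1$ | $\min\{n,\ f\,n/k\}$ | $f$ |
| Acyclic | $3/2$ | $\min\{n,\ f(n/k)^{3/2}\}$ | $f^{2/3}n^{1/3}$ |
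| Directed | $2$ | $\min\{n,\ f(n/k)^{2}\}$ | $\sqrt{fn}$ |

- The upper bounds (Theorems 1–3) hold for arbitrary weights. They are achieved by one random placement, which is revealed to the attacker. The logarithms involve $n$ and the dynamic range $\Lambda$ defined in (2).
- The lower bounds (Theorems 1 and 4) hold for every placement of $k\le n/2$ sensors on suitable unweighted graphs. They assume a polynomially large energy budget and horizon, as in (4). They persist when the damage must exceed the alarm threshold by any fixed power of $n$.
- In this regime, with $\Lambda$ polynomial in $n$, some digraphs need about $\sqrt n$ sensors against a single compromised node. The same graphs with two-way links need polylogarithmically many (Corollary 1).

**Remark 1.** The key step in the directed upper bounds is that silent sensors act as additional leaders. Grounding a random set of nodes removes all sharp resonances. The remaining attacks lie near a few subspaces of low dimension, which a second random set monitors.

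### D. Notations and Definitions

The followers are $\mathcal V=\{1,\dots,n\}$, with $n\ge2$, and the leader is $\ell$. Follower $u$ *listens to* node $v\neq u$ with weight $a_{uv}\ge0$; if $a_{uv}>0$, there is an edge from $v$ to $u$. Every follower is reachable from the leader. The grounded Laplacian $L_g$ has diagonal entries $d_u=\sum_{v\in\mathcal V\cup\{\ell\}}a_{uv}$ and off-diagonal entries $-a_{uv}$. The graph $\mathcal G$ is *undirected* if $L_g$ is symmetric, and *acyclic* if it has no directed cycle.

The entry $[L_g^{-1}]_{uv}$ is the expected time spent at $v$ by the walk that starts at $u$, jumps at the rates $a$, and stops at the leader. Every principal submatrix of $L_g$ is a nonsingular M-matrix.

We fix a horizon $T\in(0,\infty]$ and write $\|\cdot\|$ for the norm of $L_2[0,T]$. The imaginary unit is $\mathrm i$, and $C$ denotes absolute constants. A *random set of density $\rho$* contains each follower independently with probability $\rho\in(0,1]$.

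### E. Organization of the Paper

Section II defines the game. Sections III and IV treat undirected and directed networks. Section V applies the results to state estimation, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Problem Definition

Let $x$ be the deviation of the followers from their attack-free trajectories. Then

$$\dot x=-L_gx+w,\qquad x(0)=0. \tag{1}$$

An *attack on $f$ nodes* is a real signal $w$, of either sign, with at most $f$ nonzero components and $\|w\|\le E$. Fix an alarm threshold $\tau>0$ and a tolerance $\kappa\ge4$. The attack is *stealthy* for a sensor set $S$ if $\|x_u\|\le\tau$ for all $u\in S$. It *harms* follower $u$ if $\|x_u\|>\kappa\tau$.

> **Attacker-Detector Game.** The detector announces a set $S$ of at most $k$ followers. The attacker, who knows $\mathcal G$ and $S$, chooses a stealthy attack on $f$ nodes. The payoff is the number of harmed followers. The detector minimizes it and the attacker maximizes it. The Stackelberg value is denoted by $J$.

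We say that $S$ has *containment factor* $\Psi$ if, for every $f$, every stealthy attack on $f$ nodes harms at most $f\Psi$ followers. Define

$$G=(L_g+T^{-1}I)^{-1},\qquad \gamma=\max_{u,v}G_{uv},\qquad \Lambda=n\max\{1,\gamma E/\tau\}. \tag{2}$$

We call $\Lambda$ the *dynamic range*. For $T=\infty$, $G$ is the payoff matrix of [1]. We always have $\gamma\le T$. On unweighted graphs that are undirected or acyclic, $\gamma\le n$.

The following maximum principle is used throughout.

**Lemma 1.** *Let $U\subseteq\mathcal V$, and let $\partial U$ be the set of followers outside $U$ to which some node of $U$ listens. If $y_U(0)=0$ and $\dot y_u=-[L_gy]_u$ for all $u\in U$, then*

$$\max_{u\in U}\|y_u\|\le\max_{v\in\partial U}\|y_v\|.$$

*Likewise, if $\omega$ is real and $[(\mathrm i\omega I+L_g)Y]_u=0$ for all $u\in U$, then $\max_U|Y_u|\le\max_{\partial U}|Y_v|$. An empty maximum is zero.*

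We also need a bound on transients. Since $0\le e^{-L_gt}\mathbf 1\le\mathbf 1$, the integral of $[e^{-L_gt}\mathbf 1]_u^2$ is at most $[L_g^{-1}\mathbf 1]_u$. Hence, if all entries of $L_g^{-1}$ are at most $n$,

$$\big\|[e^{-L_gt}x^0]_u\big\|\le n\max_v|x^0_v|. \tag{3}$$

The lower bounds assume

$$1\le f\le n,\qquad 1\le k\le n/2,\qquad E\ge20\kappa n^3\tau,\qquad T\ge10^4\kappa^2n^6. \tag{4}$$

**Remark 2.** The dependence on direction cannot be seen on trees. A forest has $k$ nodes whose removal leaves components of size at most $n/(k+1)$. With sensors on these nodes, Lemma 1 gives $J\le fn/(k+1)$ for every orientation.

The dependence also requires a public placement. If a random placement stays secret, an attack that harms $h$ followers is stealthy with probability at most $(1-\rho)^h$. The expected unnoticed harm is then at most $1/(e\rho)$ on every graph.

## III. Value of the Attacker-Detector Game: Undirected Networks

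We first prove a containment criterion that is valid on every graph, and then apply it to undirected graphs.

### A. A Containment Criterion

For $S_1\subseteq\mathcal V$, put

$$U=\mathcal V\setminus S_1,\qquad M=(L_g+T^{-1}I)_{UU},\qquad R(s)=(sI+M)^{-1}.$$

The matrix $M$ is itself a grounded Laplacian, so Lemma 1 applies to it. By positivity, $|R_{uv}(\mathrm i\omega)|\le[M^{-1}]_{uv}\le G_{uv}$.

**Definition 1.** Let $0<\theta\le1$. The set $S_1$ is *$\theta$-regular* if, for every real $\omega\ne0$, the matrix $R(s)$ exists on the disk $|s-\mathrm i\omega|\le\theta|\omega|$ and, for all $u,v\in U$,

$$|R_{uv}(s)|\le n^{10}\gamma\ \text{ on this disk},\qquad |R_{uv}(\mathrm i\omega)|\le n^{10}/|\omega|.$$

**Lemma 2.** *Let $S_1$ be $\theta$-regular. For each $v\in U$ there is a subspace $W_v\subseteq\mathbb R^U$ of dimension at most $D=C\theta^{-1}\log^2\Lambda$ with the following property. For every real $\omega$, the vector $R(\mathrm i\omega)\mathbf e_v$ is within Euclidean distance $\gamma/(30\Lambda)$ of $W_v+\mathrm iW_v$.*

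**Proposition 1.** *Let $S_1$ be a fixed $\theta$-regular set and $S_2$ a random set of density $p$. With probability at least $1-2n^{-3}$, the set $S_1\cup S_2$ has containment factor $C(p\theta)^{-1}\log^2\Lambda\,\log^2n$.*

*Proof.* Consider an attack on a set $F$ of $f$ nodes that is stealthy for $S_1\cup S_2$. Vectors in $\mathbb R^U$ are extended by zero on $S_1$.

*Step 1: grounding.* Let $z$ vanish on $S_1$ and solve $\dot z_U=-(L_g)_{UU}z_U+w_U$, $z(0)=0$. Lemma 1, applied to $x-z$, gives $\|x_u-z_u\|\le\tau$ for every follower $u$.

*Step 2: projection.* Let $P$ be the orthogonal projection onto $W_F=\sum_{v\in F\cap U}W_v$, and let $y=Pz$. Extend $w$ by zero after time $T$. The signal $e^{-t/T}z_U$ is the response of $R(s)$ to $e^{-t/T}w_U$. Lemma 2 and Plancherel's theorem therefore give

$$\|z-y\|\le e\sqrt f\,\frac{\gamma E}{30\Lambda}\le\frac{\tau}{10}.$$

Thus $\|y_u\|\le2.1\tau$ on $S_2$, while $\|y_u\|>2.9\tau$ at every harmed follower.

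*Step 3: a short description of the attack.* Let $g$ be a centered Gaussian vector with covariance $\int_0^Tyy^{\mathsf T}dt$. It lies in $W_F$ almost surely, and $g_u$ has standard deviation $\|y_u\|$. The probability that $g_u>2.5\tau$ is below $0.12$ for $u\in S_2$ and above $0.19$ for harmed $u$.

Take $r=\lceil600\ln n\rceil$ independent copies of $g$. By Hoeffding's inequality and a union bound over the followers, there are $g^1,\dots,g^r\in W_F$ for which

$$X=\{u:\ g^j_u>2.5\tau\text{ for more than }0.15r\text{ indices }j\}$$

contains all harmed followers and misses $S_2$.

*Step 4: counting.* The sets $\{u:g_u>2.5\tau\}$, $g\in W_F$, have VC dimension at most $\dim W_F$. Indeed, any larger set of followers supports a nonzero vector $c\perp W_F$, and we may assume $\sum_u c_u\ge0$. If some $g$ cut out exactly $\{u:c_u>0\}$ from that set, we would get $0=c^{\mathsf T}g>2.5\tau\sum_uc_u\ge0$.

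By the Sauer–Shelah lemma there are at most $(n+1)^{fD}$ such sets. So $X$ belongs to a family of at most $n^f(n+1)^{rfD}$ sets, and this family does not depend on $S_2$.

A fixed set of size at least

$$h_f=p^{-1}f\big(4\ln n+rD\ln(n+1)\big)$$

misses $S_2$ with probability at most $e^{-ph_f}$. The probability that this happens to some member of the family, for some $f$, is at most $\sum_{f\ge1}n^{-3f}\le2n^{-3}$. Outside this event, $|X|<h_f$. ∎

### B. Upper and Lower Bounds

**Theorem 1.**

*(i) On every weighted undirected graph, a random set of density $\rho$ has containment factor $C\rho^{-1}\log^2\Lambda\,\log^2n$ with probability at least $1-1/n$.*

*(ii) Under (4), there is an unweighted undirected tree with $J\ge\frac18\min\{n,fn/k\}$. There is also an unweighted directed tree with the same property.*

*Proof.* (i) Take $S_1=\emptyset$. The matrix $M$ is symmetric, and its eigenvalues are at least $1/(n\gamma)$. For such an eigenvalue $\lambda$ and $|s-\mathrm i\omega|\le|\omega|/2$,

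$$|s+\lambda|\ge\tfrac12\sqrt{\omega^2+\lambda^2}.$$

Hence the spectral norm of $R(s)$ is at most $2\min\{n\gamma,1/|\omega|\}$. So $\emptyset$ is $\frac12$-regular, and Proposition 1 applies with $p=\rho$.

(ii) Let $f'=\min\{f,n-k\}\ge f/2$. Attach to the leader $f'+k$ disjoint paths of $\lfloor n/(f'+k)\rfloor$ followers each, either undirected or directed away from the leader. Attach the remaining followers directly to the leader.

At least $f'$ paths carry no sensor. At the first node of $f'$ such paths, inject the constant $c=2\kappa\tau/n$ during $[0,4n^2]$. This attack is stealthy and has norm at most $4\kappa\sqrt f\,\tau\le E$.

During this interval, every node of an attacked path satisfies $x_u(t)=c\,(1-[e^{-L_gt}\mathbf 1]_u)$. By (3), $\|x_u\|\ge c(2n-n)>\kappa\tau$. So at least $f'n/(2(f'+k))\ge\frac18\min\{n,fn/k\}$ followers are harmed. ∎

The next example shows that the dependence on the dynamic range cannot be dropped.

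**Example 1.** Let $n=2m$ and $\beta=3\kappa$, and take followers $u_1,\dots,u_m,v_1,\dots,v_m$. Join every $u_i$ to every $v_j$ by an undirected edge of weight $\beta^j$. Add leader edges so that $v_j$ has degree $m\beta^{2j}$ and each $u_i$ has a very large degree.

With $k<m$ sensors, some $u_i$ is unmonitored. For every unmonitored $v_j$, inject at $u_i$ a sinusoid of frequency $m\beta^{2j}$, scaled so that $x_{u_1}+\dots+x_{u_m}$ has amplitude $m\beta^j$. In steady state this sinusoid has amplitude $1/\sqrt2$ at $v_j$, at most $\beta^{-|j-j'|}$ at $v_{j'}$, and arbitrarily small amplitude at the other $u$-nodes.

Over a long interval, the norm at each unmonitored $v_j$ exceeds every sensor norm by a factor of at least $\frac12\sqrt{\beta^2-1}-o(1)>\kappa$. If $E$ and $T$ are unlimited, a single compromised node therefore achieves $J\ge n/2-k$.

## IV. Value of the Attacker-Detector Game: Directed Networks

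On a directed graph, the empty set may be $\theta$-regular only for very small $\theta$. We spend half of the sensors on enlarging $\theta$.

Put $p=\rho/2$ and let $S_1,S_2$ be independent random sets of density $p$. A random set of density $\rho$ can be coupled to contain $S_1\cup S_2$, and extra sensors only help. By Proposition 1, it is enough to show that $S_1$ is regular with probability at least $1-n^{-3}$. Write $\tilde d_u=d_u+1/T$.

### A. Acyclic Networks

**Theorem 2.** *On every weighted acyclic graph, a random set of density $\rho$ has containment factor $C\rho^{-3/2}\log^2\Lambda\,\log^2n$ with probability at least $1-1/n$.*

*Proof.* We show that $S_1$ is $\sqrt p$-regular with probability at least $1-n^{-3}$. By acyclicity,

$$R_{uv}(s)=\sum\frac{a_{u_0u_1}\cdots a_{u_{r-1}u_r}}{(s+\tilde d_{u_0})\cdots(s+\tilde d_{u_r})},$$

where the sum runs over the sequences $u=u_0,\dots,u_r=v$ of distinct followers outside $S_1$. The same sum over all sequences of distinct followers, at $s=0$, equals $G_{uv}$.

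For $|s-\mathrm i\omega|\le\sqrt p\,|\omega|$ and $d>0$, the Cauchy–Schwarz inequality gives

$$|s+d|\ge\sqrt{\omega^2+d^2}-\sqrt p\,|\omega|\ge\sqrt{1-p}\;d\ge(1-p)d.$$

Let $Y_{uv}$ be the sum above with each $s+\tilde d$ replaced by $(1-p)\tilde d$. Then $|R_{uv}(s)|\le Y_{uv}$ on all the disks.

A sequence of $r+1$ followers avoids $S_1$ with probability $(1-p)^{r+1}$. Hence $\mathbb E\,Y_{uv}=G_{uv}\le\gamma$. By Markov's inequality, all $Y_{uv}$ are at most $n^5\gamma$ with probability at least $1-n^{-3}$.

Finally, Lemma 1 gives $|R_{uv}(\mathrm i\omega)|\le|R_{vv}(\mathrm i\omega)|=1/|\mathrm i\omega+\tilde d_v|\le1/|\omega|$. ∎

### B. Arbitrary Directed Networks

**Theorem 3.** *On every weighted directed graph, a random set of density $\rho$ has containment factor $C\rho^{-2}\log^2\Lambda\,\log^3n$ with probability at least $1-1/n$.*

*Proof.* We may assume $\rho\ge1/n$, since the claim is otherwise trivial. Let $m=\lceil8p^{-1}\ln n\rceil\le16n^2$. We show that $S_1$ is $(1/m)$-regular with probability at least $1-n^{-3}$.

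*Step 1: a circulation.* Put $\pi_v=\sum_uG_{uv}>0$. Add an auxiliary node $0$ and define the flows

$$\varphi_{uv}=\pi_ua_{uv},\qquad\varphi_{u0}=\pi_u(a_{u\ell}+1/T),\qquad\varphi_{0v}=1\qquad(u,v\in\mathcal V).$$

Since $\pi^{\mathsf T}(L_g+T^{-1}I)=\mathbf 1^{\mathsf T}$, the inflow and the outflow at follower $u$ both equal $\pi_u\tilde d_u$. So $\varphi$ is a circulation. By repeatedly subtracting a cycle until one of its edges is exhausted, we write $\varphi$ as a sum of at most $n(n+1)$ positive constant flows on simple cycles. We fix this decomposition before drawing $S_1$.

These cycles contain at most $n^5$ runs of $m$ consecutive distinct followers. With probability at least $1-n^5e^{-pm}\ge1-n^{-3}$, every such run meets $S_1$. Assume that this holds.

*Step 2: the numerical range.* Give $\mathbb C^U$ the inner product with weights $\pi$, and write $|\cdot|_\pi$ for its norm. Extend $\xi\in\mathbb C^U$ by zero on $S_1\cup\{0\}$. Then

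$$\langle M\xi,\xi\rangle_\pi=\sum_{u,v}\varphi_{uv}\,\bar\xi_u(\xi_u-\xi_v).$$

Split this sum over the cycles. Cut each cycle at its nodes in $S_1\cup\{0\}$, and close each resulting arc by identifying its two ends, where $\xi$ vanishes. All resulting cycles, including those that were not cut, have length at most $m$.

A cycle of length $r$ contributes a positive multiple of $\eta^*(I-Z_r)\eta$, where $Z_r$ is the cyclic shift and $\eta$ lists the values of $\xi$ on the cycle. The matrix $I-Z_r$ is normal. Its nonzero eigenvalues $z=1-e^{2\pi\mathrm ij/r}$ satisfy $\operatorname{Re}z/|z|=\sin(\pi j/r)\ge2/m$. Therefore $\langle M\xi,\xi\rangle_\pi$ lies in the convex cone $\{z:\operatorname{Re}z\ge2|z|/m\}$.

This cone has distance $2|\omega|/m$ from $-\mathrm i\omega$. For $|s-\mathrm i\omega|\le|\omega|/m$ we get $|(sI+M)\xi|_\pi\ge|\omega|\,|\xi|_\pi/m$. So $R(s)$ exists and

$$|R(s)\xi|_\pi\le\frac m{|\omega|}\,|\xi|_\pi. \tag{5}$$

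*Step 3: removing the weights.* Lemma 1 and (5) give $|R_{uv}(\mathrm i\omega)|\le|R_{vv}(\mathrm i\omega)|\le m/|\omega|$.

On the disk, we use $R(s)=M^{-1}-sM^{-1}R(s)$ together with $[M^{-1}]_{ut}\le\pi_t$ and $\sum_t\pi_t\le n^2\gamma$. By Cauchy–Schwarz and (5),

$$|R_{uv}(s)|\le\gamma+2|\omega|\Big(\sum_t\pi_t\Big)^{1/2}|R(s)\mathbf e_v|_\pi\le(1+2mn^2)\gamma\le n^{10}\gamma.\qquad∎$$

Now take $\rho=k/(2n)$, where $1\le k\le n$. The random set has more than $k$ elements with probability less than $1/2$. Theorems 1–3 therefore give, in each class,

$$J\le Cf\,(n/k)^\alpha\log^2\Lambda\,\log^3n. \tag{6}$$

### C. Matching Attacks

**Theorem 4.** *Assume (4). For $\alpha=3/2$ there is an acyclic graph, and for $\alpha=2$ a directed graph, with*

$$J\ge\frac1{16}\min\Big\{n,\ \frac{f\,(n/k)^\alpha}{C\log^8(\kappa n)}\Big\}.$$

*The graph is unweighted, has in-degrees at most two and no pair of opposite edges, and satisfies $\gamma\le n$.*

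We build a block with $K$ entry nodes and $K$ operating frequencies. Each node of the block will observe only about $K$ of the $K^2$ pairs of an entry and a frequency. Set

$$\lambda=\lceil\log_2(32\kappa n^3)\rceil,\qquad b=200\lambda^2,\qquad \mu=\frac1{\alpha-1}\in\{1,2\}.$$

Let $K=2^q$ with $2\le K\le n$, and let $N=bK$. Note that $q\le\lambda$. The *tones* are the integers $m\in\{N,\dots,N+K-1\}$, and tone $m$ has frequency $\omega_m=2\tan(2\pi/m)$.

A *relay* is a node with two incoming unit edges. For now these edges may be parallel. The transfer function from the average of its two inputs is $\zeta(s)=2/(2+s)$. In a *chain*, each relay listens twice to its predecessor.

**Filters.** Let $l$ be a tone, $1\le j\le q$ and $Q=2^j$. A *$(j,l)$-filter* is one of the following networks of relays.

- *Case $\alpha=3/2$.* Connect sections $t=0,\dots,j-1$ in series. Section $t$ is a chain of $2^tl$ relays fed by the input of the section, followed by a relay that listens to that input and to the end of the chain.
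- *Case $\alpha=2$.* Take relays $c_0,\dots,c_{l-1}$ and $g_1,\dots,g_{j-1}$. The output is $c_0=c_l=g_0$, and $g_j$ denotes the input. For $1\le t<l$, relay $c_t$ listens twice to $c_{t+1}$. For $0\le t<j$, relay $g_t$ listens to $g_{t+1}$ and $c_{t+1}$.

**Lemma 3.** *A $(j,l)$-filter has at most $4bK^\mu$ relays. The modulus of its transfer function at $\mathrm i\omega_m$ is at least $1-41/b$ if $|m-l|<K/Q$, and at most $1/2$ if $|m-l|\ge4bK/Q$.*

**The block.** Take $K$ *entries*, each listening only to the leader with unit weight. At level $j=0,\dots,q$, partition the entries into consecutive *groups* of size $2^j$ and the tones into consecutive *bands* of size $K/2^j$. There is one *module* for each pair $(\Gamma,I)$ of a group and a band, so each level has $K$ modules.

The modules of level $0$ are the entries. For $j\ge1$, let $\Gamma',\Gamma''$ be the two halves of $\Gamma$, and let $I'$ be the band of level $j-1$ that contains $I$. Module $(\Gamma,I)$ begins with a relay that listens to the outputs of $(\Gamma',I')$ and $(\Gamma'',I')$. This relay is followed by $\lambda$ copies of the $(j,\min I)$-filter in series.

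To remove parallel edges, replace every relay by two twins. If the relay listened to $v_1$ and $v_2$, both twins listen to the first twin of $v_1$ and the second twin of $v_2$. An entry serves as both of its own twins; no relay listens twice to the same entry. Under attacks on entries, both twins follow the trajectory of the original relay, so we may compute in the original network.

The network built so far has at most $2K\big(1+q(1+4\lambda bK^\mu)\big)\le b^2K^{\mu+1}$ nodes. Given an integer $h$ with

$$4b^2K^{\mu+1}\le h\le n,$$

complete it to a block of $h$ nodes as follows. Divide the new nodes as evenly as possible into $K$ *tails*, one for each tone. A node in the tail of $m$ listens, with unit weight, only to one twin of the output of the level-$q$ module with band $\{m\}$. Each tail has at least $h/(2K)$ nodes.

The walk associated with $L_g$ enters each filter at most once. In a cyclic filter it makes $Q$ rounds on average and visits each node at most once per round. So the entries of $L_g^{-1}$ in the block are at most $K\le n$.

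Write $H(s)=(sI+L_g)^{-1}$. Lemma 1 gives $|H_{uv}(\mathrm i\omega)|\le1$ for every entry $v$. The next lemma converts steady-state gains into an attack of finite energy.

**Lemma 4.** *Let $v$ be an entry and $\mathcal M$ a set of tones. Inject $w_v(t)=\sum_{m\in\mathcal M}\cos\omega_mt$ for $t\le2\cdot4^\lambda$, and nothing afterwards. Under (4), every node $u$ of the block satisfies*

$$\big|\,\|x_u\|-2^\lambda\sigma_u\big|\le4n^2,\qquad\text{where }\ \sigma_u^2=\sum_{m\in\mathcal M}|H_{uv}(\mathrm i\omega_m)|^2.$$

**Proposition 2.** *Assume (4). If a block contains at most $K/(32b)$ sensors, then some stealthy attack on one entry, of norm at most $20\kappa n^2\tau$, harms at least $h/4$ of its nodes.*

*Proof.* Say that node $u$ *hears* the pair $(v,m)$ of an entry and a tone if $|H_{uv}(\mathrm i\omega_m)|>2^{-\lambda}$.

The output of a level-$j$ module $(\Gamma,I)$ can hear only entries in $\Gamma$. By Lemma 3, it hears at most $8bK/2^j$ tones; for $j=0$ this is trivial. So it hears at most $8bK$ pairs.

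By Lemma 1, any other node hears only pairs that are heard by one of the at most two outputs feeding its module or tail. Thus every node hears at most $16bK$ pairs.

Together, the sensors hear at most $K^2/2$ pairs. Hence there are an entry $v$ and a set $\mathcal M$ of at least $K/2$ tones such that no sensor hears $(v,m)$ for any $m\in\mathcal M$. Use the signal of Lemma 4. At each sensor, $\sigma_u\le\sqrt K\,2^{-\lambda}$, so $\|x_u\|\le5n^2$.

Now let $u$ be in the tail of some $m\in\mathcal M$. The signal from $v$ to $u$ passes through one module per level, and the band of each of these modules contains $m$. At frequency $\omega_m$ the gains are as follows.

- The entry and the tail node each have gain at least $0.9$.
- The $q$ initial relays of the modules have total gain $(|\zeta|/2)^q\ge0.9/K$.
- The filters have total gain at least $(1-41/b)^{\lambda q}\ge0.79$.

So $\sigma_u\ge1/(4K)$, and Lemma 4 gives $\|x_u\|\ge8\kappa n^2-4n^2>5\kappa n^2$.

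Multiply the signal by $\tau/(5n^2)$. It is now stealthy and harms at least $K/2$ tails, hence at least $h/4$ nodes. Since $2^\lambda\le64\kappa n^3$, its norm is at most $\sqrt2\,K\,2^\lambda\tau/(5n^2)\le20\kappa n^2\tau$. ∎

*Proof of Theorem 4.* Put $\chi=n/k$, $\beta=2^{18}b^4$ and

$$h=\big\lfloor\min\{n/(2f),\ \chi^\alpha/\beta\}\big\rfloor.$$

Since $\beta\le C\log^8(\kappa n)$, it suffices to prove $J\ge\frac1{16}\min\{n,f\chi^\alpha/\beta\}$.

*Case $h\ge32b^2$.* Let $K\ge2$ be the largest power of two with $4b^2K^{\mu+1}\le h$. Then $K\ge h^{1/(\mu+1)}/(4b)$. Take $\lfloor n/h\rfloor\ge\max\{2f,\,n/(2h)\}$ disjoint blocks of size $h$, and attach the remaining followers to the leader.

At least half of the blocks, and so at least $f$ of them, contain at most $4h/\chi$ sensors each. Since $1/(\mu+1)+1/\alpha=1$ and $h^{1/\alpha}\le\chi/\sqrt\beta$,

$$\frac{4h}\chi\le\frac{h^{1/(\mu+1)}}{128b^2}\le\frac K{32b}.$$

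Apply Proposition 2 in $f$ of these blocks. The combined attack is stealthy, has norm at most $E$, and harms at least $fh/4\ge\frac1{16}\min\{n,f\chi^\alpha/\beta\}$ followers.

*Case $h<32b^2$.* If $\chi^\alpha<2^{23}b^6$, then $\chi^{\alpha-1}\le\chi^{\alpha/2}\le\beta$. Otherwise $f>n/(64b^2)$ and $\chi\ge2^{11}b^3$, so $f\chi\ge n$. Either way, $\min\{n,f\chi\}\ge\min\{n,f\chi^\alpha/\beta\}$. The directed tree of Theorem 1(ii) then gives the claim. ∎

**Corollary 1.** *Fix a constant $A\ge1$ and let $1\le f\le n$. Suppose that $E$ and $T$ satisfy (4) and that $E/\tau\le n^A$. Consider the least $k$ such that $J\le n/20$ on every graph of a class with $\gamma\le n^A$. Up to factors polylogarithmic in $n$, this $k$ is*

$$f\ \text{ (undirected)},\qquad f^{2/3}n^{1/3}\ \text{ (acyclic)},\qquad\sqrt{fn}\ \text{ (directed)}.$$

*If the edges of the graphs in Theorem 4 are made undirected, $f$ times a polylogarithmic number of sensors suffices on them.*

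*Proof.* Here $\log\Lambda$ and $\log\kappa$ are $O(\log n)$. Compare (6) with Theorem 1(ii) and Theorem 4, and solve $f(n/k)^\alpha=n$ for $k$. For the last claim, apply (6) with $\alpha=1$, using that unweighted undirected graphs have $\gamma\le n$. ∎

## V. Application to Secure State Estimation

Suppose that sensor $u$ reports $x_u+\nu_u$, where the noise is arbitrary subject to $\|\nu_u\|\le\tau/2$. Call $\hat x$ a *consistent estimate* if it is the response to some attack on $f$ nodes and is within $\tau/2$ of every report. One always exists, namely the true response.

**Proposition 3.** *Let $\alpha$ be the exponent of the class of $\mathcal G$.*

*(i) With probability at least $1-1/n$, a random set of density $\rho$ has the following property. For every attack on $f$ nodes and every admissible noise, every consistent estimate satisfies $\|x_u-\hat x_u\|\le4\tau$ for all but $Cf\rho^{-\alpha}\log^2\Lambda\,\log^3n$ followers.*

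*(ii) Assume (4). On the graphs of Theorem 1(ii) and Theorem 4, take any $k$ sensors and any deterministic estimator. For some attack on $f$ nodes and some admissible noise, the error exceeds $\kappa\tau/2$ at $J/2$ or more followers.*

*Proof.* (i) The difference between the true and the estimated attack acts on at most $2f$ nodes, has norm at most $2E$, and is stealthy. Apply Theorems 1–3 with $\kappa=4$ and energy bound $2E$.

(ii) Let $w$ be a stealthy attack that harms at least $J$ followers. With suitable noise, both $w/2$ and $-w/2$ produce identically zero reports. At each follower harmed by $w$, their responses differ by more than $\kappa\tau$. For one of the two attacks, the estimator is therefore off by more than $\kappa\tau/2$ at half of these followers or more. ∎

**Remark 3.** Zero reports are also consistent with the absence of an attack. So, under this noise model, a detector with no false alarms cannot flag $w/2$, however it processes the measurements. Part (i) is a statement about information, and we do not claim that a consistent estimate can be computed efficiently.

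## VI. Conclusion

We determined the worst-case value of a sensor placement game with energy-limited stealthy attacks on first-order consensus networks, up to polylogarithmic factors. At sensor density $\rho$, each compromised node can harm about $\rho^{-1}$, $\rho^{-3/2}$ or $\rho^{-2}$ followers, according to whether the network is undirected, acyclic or arbitrary. Random placement attains all three exponents. The advantage of two-way links observed on trees in [1] thus becomes a polynomial gap between worst cases.

We do not claim that each individual digraph is less secure than its undirected version. The logarithmic factors in our upper and lower bounds also do not match. Closing this gap, and finding the exponents for second-order agents such as vehicle platoons, remain open.

## Appendix

### A. Proof of Lemma 1

Let $A'=(a_{uv})_{u\in U,\,v\in\partial U}$ and $k(t)=e^{-(L_g)_{UU}t}A'$. Then $k\ge0$ entrywise and $y_U=k*y_{\partial U}$. Since $A'\mathbf 1\le(L_g)_{UU}\mathbf 1$,

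$$\int_0^\infty k(t)\mathbf 1\,dt=(L_g)_{UU}^{-1}A'\mathbf 1\le\mathbf 1.$$

Young's inequality gives the first claim. The second follows from $Y_U=\int_0^\infty e^{-\mathrm i\omega t}k(t)\,dt\;Y_{\partial U}$. ∎

### B. Proof of Lemma 2

Put $\epsilon=1/(30\Lambda)$ and $\psi(s)=R(s)\mathbf e_v$. Define $\omega_-=\epsilon/(n^2\gamma)$ and $\omega_+=n^{11}/(\epsilon\gamma)$.

For $|\omega|\ge\omega_+$, regularity gives $|\psi(\mathrm i\omega)|\le\epsilon\gamma$. For $|\omega|\le\omega_-$, the identity $R(\mathrm i\omega)-R(0)=-\mathrm i\omega R(\mathrm i\omega)R(0)$ gives

$$|\psi(\mathrm i\omega)-\psi(0)|\le n^2\gamma^2|\omega|\le\epsilon\gamma.$$

Cover $[\omega_-,\omega_+]$ by $O(\theta^{-1}\log\Lambda)$ intervals of the form $[\bar\omega,(1+\theta/2)\bar\omega]$. On the disk of radius $\theta\bar\omega$ about $\mathrm i\bar\omega$, the function $\psi$ is analytic and has norm at most $n^{11}\gamma$. By Cauchy's estimates, the first $t$ terms of its Taylor series approximate $\psi(\mathrm i\omega)$ on the interval within $2^{1-t}n^{11}\gamma$. This is at most $\epsilon\gamma$ for some $t=O(\log\Lambda)$.

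Let $W_v$ be spanned by $\psi(0)$ and the real and imaginary parts of all these Taylor coefficients. Negative frequencies are covered by complex conjugation. ∎

### C. Proof of Lemma 3

The acyclic filter has $(Q-1)l+j\le2KN$ relays. The cyclic filter has $l+j-1\le4N$ relays. Both counts are at most $4bK^\mu$ for the corresponding $\mu$.

Put $\xi=\zeta^l$. Section $t$ of the acyclic filter has transfer function $\zeta(1+\xi^{2^t})/2$. In the cyclic filter, the Laplace transforms satisfy $X_{c_t}=\zeta^{l-t}X_{c_0}$ for $1\le t\le l$. Substituting successively for $g_0,\dots,g_{j-1}$ gives

$$X_{c_0}=(\zeta/2)^jX_{g_j}+(1-1/Q)\,\xi X_{c_0}.$$

So the transfer function of the filter is $\zeta^j\Phi$, where, respectively,

$$\Phi=\frac1Q\sum_{t=0}^{Q-1}\xi^t\qquad\text{or}\qquad\Phi=\frac1{1+(Q-1)(1-\xi)}.$$

Let $\delta=|1-\xi|$. On the imaginary axis $|\xi|\le1$, and in both cases

$$1-Q\delta\le|\Phi|\le\frac2{Q\delta}.$$

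At $s=\mathrm i\omega_m$ we have $\zeta=\cos(2\pi/m)\,e^{-2\pi\mathrm i/m}$. Hence $1-|\zeta|\le20/N^2$ and $1-|\xi|\le40/N$. Also $\xi/|\xi|=e^{-2\pi\mathrm i(l-m)/m}$, with $|l-m|\le m/2$ and $N\le m\le2N$. Therefore

$$\frac{2|l-m|-40}N\le\delta\le\frac{7|l-m|+40}N.$$

If $|l-m|\le K/Q-1$, then $Q\delta\le40/b$. Since $|\zeta|^j\ge1-1/b$, the gain is at least $1-41/b$. If $|l-m|\ge4bK/Q$, then $\delta\ge|l-m|/N\ge4/Q$, and the gain is at most $1/2$. ∎

### D. Proof of Lemma 4

Let $T_0=2\cdot4^\lambda$. By (4), $T_0\le T$. Define the steady-state response

$$\bar x(t)=\operatorname{Re}\sum_{m\in\mathcal M}H(\mathrm i\omega_m)\mathbf e_v\,e^{\mathrm i\omega_mt}.$$

Its components have modulus at most $K$. The actual response is

$$x(t)=\bar x(t)\,1_{t\le T_0}-e^{-L_gt}\bar x(0)+1_{t>T_0}\,e^{-L_g(t-T_0)}\bar x(T_0).$$

By (3), each of the last two terms has norm at most $Kn\le n^2$ at node $u$.

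The signal $\bar x_u$ is a sum of at most $2K$ complex exponentials with coefficients of modulus at most $1/2$. Their frequencies $\pm\omega_m$ are at least $N^{-2}$ apart. Expanding the square and integrating the cross terms gives

$$\Big|\int_0^{T_0}\bar x_u^2\,dt-4^\lambda\sigma_u^2\Big|\le2K^2N^2.$$

Since $K,N\le n$, the norm of $\bar x_u$ on $[0,T_0]$ differs from $2^\lambda\sigma_u$ by at most $2n^2$. Adding the two transient terms proves the lemma. ∎

## References

[1] M. Pirani, E. Nekouei, H. Sandberg and K. H. Johansson, "A game-theoretic framework for security-aware sensor placement problem in networked control systems," arXiv:1809.08331, 2018.

[2] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] F. Pasqualetti, F. Dörfler and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

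[4] A. T. Nguyen, A. M. H. Teixeira and A. Medvedev, "Security allocation in networked control systems under stealthy attacks," arXiv:2308.16639.

[5] A. T. Nguyen, S. C. Anand and A. M. H. Teixeira, "Scalable and optimal security allocation in networks against stealthy injection attacks," arXiv:2411.15319.

[6] A. T. Nguyen, S. C. Anand and A. M. H. Teixeira, "Katz centrality-based security allocation in positive networks," arXiv:2608.05360.

[7] J. Kleinberg, "Detecting a network failure," *Proc. IEEE FOCS*, 2000.

[8] J. Kleinberg, M. Sandler and A. Slivkins, "Network failure detection and graph connectivity," *SIAM J. Comput.*, vol. 38, 2008.

[9] C. Dwork, D. Peleg, N. Pippenger and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, 1988.

[10] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case," *Systems Control Lett.*, vol. 40, 2000.

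[11] L. Grasedyck, "Existence of a low rank or $\mathcal H$-matrix approximant to the solution of a Sylvester equation," *Numer. Linear Algebra Appl.*, vol. 11, 2004.

[12] N. Dmitriev and E. Dynkin, "On the characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[13] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

[14] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu, "Faster algorithms for computing the stationary distribution, simulating random walks, and more," *Proc. IEEE FOCS*, 2016.

[15] M. Baumann and C. Linnhoff-Popien, "Can one hear the size of a clock?" arXiv:2611.10252.

[16] J. W. Cooley and J. W. Tukey, "An algorithm for the machine calculation of complex Fourier series," *Math. Comp.*, vol. 19, 1965.
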